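# LEVERAGE, DIMENSION AND THE EFFICIENCY OF HIGH BREAKDOWN REGRESSION

Claude

*Autonomous unpublished manuscript*

We study S- and MM-estimators, defined as global minimizers with a smooth bounded loss such as the biweight. The errors are i.i.d. with a bounded, symmetric and strictly unimodal density. The design is any fixed $n\times k$ matrix of rank $k$, and $h$ is its largest leverage. Section 1 discusses the problem, and Sections 2 and 3 supply the tools. In Section 4 the truncated squared error of the fitted values is shown to have expectation $O(k)$ at every design. Section 5 shows that the estimator is unique and stable outside an event of probability $Cke^{-c/h}$, and that every contrast is within $C(h^{1/3}+ke^{-c/h})$ of its classical normal limit in the Kolmogorov metric. Section 6 treats the worst efficiency relative to least squares at normal errors, measured by coverage probabilities. As $h\to0$ this efficiency tends to its nominal value if $h\log k$ stays below one constant, and it is zero if $h\log k$ exceeds another.

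*Key words and phrases.* S-estimator, MM-estimator, leverage point, efficiency, increasing dimension, uniqueness.

## 1. Introduction.

**1.1. *Contents.*** Consider the model

$$y_i=x_i^T\beta+\sigma e_i,\qquad 1\le i\le n, \tag{1.1}$$

with a fixed design matrix $X$ of rank $k$. Write

$$h_i=x_i^T(X^TX)^{-1}x_i,\qquad h=\max_i h_i,\qquad |a|_X^2=a^T(X^TX)^{-1}a .$$

For errors with a finite variance, two facts about least squares need no regularity of the design. The expected sum of squared errors of the fitted values is $k$ times the error variance, and all contrasts are asymptotically normal as soon as $h\to0$ [Huber (1973)].

We obtain the counterparts for the S-estimators of Rousseeuw and Yohai (1984) and the MM-estimators of Yohai (1987). Throughout, the estimators are global minimizers, the losses are smooth and constant outside a compact set, and the error density is bounded, symmetric and strictly unimodal. No moments are required. The exact conditions are in subsection 2.1.

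The main result, Theorem 5.1, implies

$$\sup_{a\ne0}\ \sup_t\left|\mathbb P\left(\frac{a^T(\hat\beta-\beta)}{\sigma\sqrt V\,|a|_X}\le t\right)-\Phi(t)\right|\le C\big(h^{1/3}+ke^{-c/h}\big). \tag{1.2}$$

Here $V=\mathbb E\psi^2/(\mathbb E\psi')^2$ is the classical variance factor, and the constants do not depend on $n$, $k$ or $X$. The classical theory is therefore valid whenever $h\to0$ and $h\log k$ stays below a constant. Theorem 6.1 shows that this condition cannot be improved apart from the value of the constant, which we have not determined.

Theorem 4.1 applies with no condition on the leverages. It shows that on average only $O(k)$ fitted values are wrong by more than $\sigma$. It also allows for outliers.

**1.2. *Good leverage points.*** Morgenthaler (1989) and Stefanski (1991) argued that a high breakdown estimator can be arbitrarily inefficient. It must be prepared to discard a small group of distant design points, and such a group may carry nearly all the information.

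Davies (1993), Section 7, replied by measuring efficiency through coverage probabilities. He constructed an estimator which switches between least squares and least median of squares and is nearly efficient at all designs in general position. He also showed that locally uniformly Lipschitz functionals do suffer the loss of efficiency, and he left a general theorem on high breakdown estimators open. Neither of his results covers S- or MM-estimators. Indeed, his Section 4 shows that S-estimators satisfy only a Hölder condition, and he stresses that they need not be unique.

Our results locate the conflict for these estimators. The distance of the leverage points and their proportion in the sample do not enter (1.2). For example, let $k=1$, with $M$ observations at $x=n$ and the others at $x=1$. Then $h\le1/M$, so the nominal efficiency is attained if $M\to\infty$, however slowly. In dimension $k$ the number of observations which must share the information in each direction is of order $\log k$.

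**1.3. *Many parameters.*** For M-estimators with a monotone score, Huber (1973) proved asymptotic normality when $hk^2\to0$, and Yohai and Maronna (1979) when $hk^{3/2}\to0$. Portnoy (1985) allowed $(k\log n)^{3/2}/n\to0$ for special designs. Mammen (1989) obtained an expansion under $hn^{1/3}(\log n)^{2/3}\to0$. His result includes asymmetric errors, whereas symmetry is essential for us.

For S-estimators, Davies (1990) treated fixed $k$ under conditions on the design. The closest earlier result known to us is that of Smucler (2019). He proved asymptotic normality of S- and MM-estimators essentially when $k^3/n\to0$, again under regularity conditions on the design. When $h$ is of order $k/n$, inequality (1.2) allows $k$ to be a small multiple of $n/\log n$, with no further condition.

Other work relies on random or otherwise well spread designs. El Karoui, Bean, Bickel, Lim and Yu (2013) showed that the classical variance formula fails when $k$ is proportional to $n$. In that regime Lei, Bickel and El Karoui (2018) proved normality of coordinates for convex losses. Mei, Bai and Montanari (2018) and Montanari and Saeed (2026) studied the local minima of nonconvex criteria for sub-Gaussian and Gaussian designs, respectively.

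Risk bounds for arbitrary designs, of the kind in Theorem 4.1, were obtained by Baraud, Birgé and Sart (2017). They concern a different estimator and contain a logarithmic factor.

**1.4. *The global minimum.*** The main difficulty is that the loss is bounded. A competing fit can ignore some observations at a bounded price each, and then move arbitrarily far in the directions which they controlled. The remaining design may have leverages close to 1, and a union bound over the ignored sets is too expensive.

Lemma 3.1 avoids this union bound. We blur a fit with Gaussian noise whose covariance is that of least squares on a sparse random subset of the observations. Requiring the subset to miss the ignored observations costs little relative entropy. The extra noise caused by their removal is controlled by their total leverage.

The construction combines three known ideas:

- Gaussian perturbation with the variational formula for entropy, as in Audibert and Catoni (2011);
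- the control of small cuts in a graph by random sampling [Karger (1999)];
- the leave-one-out bound for leverages of Cohen, Lee, Musco, Musco, Peng and Sidford (2015).

Clarkson, Wang and Woodruff (2019) used leverages to study the biweight criterion for algorithmic purposes. In Section 5 we represent the errors as Lipschitz functions of Gaussian variables and use a Poincaré inequality, as did Lei, Bickel and El Karoui (2018).

**1.5. *Notation.*** The column space of $X$ is denoted by $\mathcal X$. We set

$$\ell(t)=\min(1,t^2),\qquad L(u)=\sum_1^n\ell(u_i).$$

Functions of a real variable act on vectors coordinatewise. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm. We fix a smooth odd function $\chi$ which vanishes outside $[-2,2]$ and satisfies $\chi(t)=t$ on $[-1,1]$ and $|\chi|\le2$.

Positive constants $c$ and $C$ may change from line to line. They may depend on the error density, the losses and quantities declared to be fixed, but never on $n$, $k$ or $X$. An event has *high probability* if its probability is at least $1-Cke^{-c/h}$. In proving such a statement we may assume

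$$h\log(2k)\le c_0 \tag{1.3}$$

with $c_0$ as small as we please, since otherwise $2ke^{-c_0/h}\ge1$. Under (1.3) with $c_0\le c/2$ we have $ke^{-c/h}\le e^{-c/2h}\le Ch$. As $\sum h_i=k$, we always have $1/n\le k/n\le h$.

## 2. The estimators.

**2.1. *Definition.*** A loss is a function $\rho$ with the following properties:

R1. $\rho$ is even and nondecreasing on $[0,\infty)$, and $\rho(0)=0$.
R2. $\rho(t)=1$ for $|t|\ge t_0$.
R3. $\rho$ has a Lipschitz continuous second derivative.

Tukey's biweight is an example. The errors are i.i.d. with a density $f$ satisfying:

F1. $f$ is bounded and even.
F2. $f$ is strictly decreasing on $[0,\infty)$.

Normal, Laplace, Student and Cauchy errors are included.

Fix two losses $\rho_0$ and $\rho$, a value $t_0$ which serves for both, and $\kappa\in(0,1)$. Put

$$Q(b,s)=\sum_1^n\rho\left(\frac{y_i-x_i^Tb}{s}\right),$$

and define $Q_0$ in the same way with $\rho_0$. The minimum over $b$ is attained. Indeed, along a subsequence of a minimizing sequence, the residuals of modulus at most $t_0s$ have a fixed index set and converge. Some $b$ has the limiting residuals on that set, and this $b$ is a minimizer.

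The S-scale is

$$\hat s=\inf\{s>0:\ \min_bQ_0(b,s)\le n\kappa\}.$$

The estimator $\hat\beta$ is any measurable choice of a global minimizer of $Q(\cdot,\hat s)$. It is arbitrary if $\hat s=0$. For $\rho=\rho_0$ this is the S-estimator, and other choices of $\rho$ give the MM-estimators.

Without loss of generality, $\sigma$ is normalized by $\mathbb E\rho_0(e_1)=\kappa$. We write

$$\psi=\rho',\qquad\alpha=\mathbb E\psi'(e_1),\qquad V=\mathbb E\psi(e_1)^2/\alpha^2,\qquad\zeta_i=\psi'(e_i)-\alpha,\qquad Z=\operatorname{diag}(\zeta_i).$$

The quantities $\psi_0$ and $\alpha_0$ are defined in the same way from $\rho_0$.

By equivariance we take $\beta=0$ and $\sigma=1$ in all proofs. Except in Section 6 we also take $X^TX=I$, so that $h_i=\|x_i\|^2$. For $u\in\mathcal X$ we have $\|u\|_\infty\le\sqrt h\|u\|$. Shrinking $u$ until its largest coordinate has modulus $\eta$ gives

$$u\in\mathcal X,\quad\|u\|_\infty\ge\eta\quad\Longrightarrow\quad L(u)\ge\eta^2/h\qquad(0<\eta\le1). \tag{2.1}$$

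**2.2. *Results used without proof.*** The first two may be found in Boucheron, Lugosi and Massart (2013).

T1. Let $g$ be a standard Gaussian vector. If $Y$ is Lipschitz with constant $K$, then $\mathbb Ee^{t(Y(g)-\mathbb EY(g))}\le e^{t^2K^2/2}$ and $\operatorname{Var}Y(g)\le\mathbb E\|\nabla Y(g)\|^2$. If $v_1,\dots,v_N$ are at mutual distance at least $d$, then $d\sqrt{\log N}\le C\,\mathbb E\max_j\langle g,v_j\rangle$ (Sudakov's inequality).

T2. For probability measures $\pi'$ and $\pi$ and bounded $Y$, we have $\int Y\,d\pi'\le\log\int e^Yd\pi+\operatorname{KL}(\pi',\pi)$, where KL is relative entropy.

T3. Let $X^TX=I$. If $S$ contains each index independently with probability $p$, then

$$\mathbb P\Big(\lambda_{\min}\Big(\sum_{i\in S}x_ix_i^T\Big)<p/2\Big)\le ke^{-p/8h}.$$

If the $\xi_i$ are independent and centred with $|\xi_i|\le1$, and $0<\delta\le1$, then

$$\mathbb P\Big(\Big\|\sum\xi_ix_ix_i^T\Big\|>\delta\Big)\le2ke^{-\delta^2/3h}.$$

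These are special cases of Theorems 1.1 and 1.4 of Tropp (2012).

T4. A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant (Kirszbraun's theorem). If the subset is symmetric and the map is odd or even, the extension can be made odd or even by symmetrizing it.

Let $\bar e_i$ be $e_i$ clipped to the interval $[-2t_0-2,\,2t_0+2]$. We represent the errors as $e_i=F^{-1}(\Phi(g_i))$, where $F$ is their distribution function and $g$ is standard Gaussian. By F2 the density is bounded below on compact sets, so $g\mapsto\bar e$ is odd and Lipschitz. When applied to random quantities, the words *odd*, *even* and *Lipschitz* refer to their dependence on $g$.

**2.3. *A lower bound for the criterion.*** A *test function* is a twice continuously differentiable $\phi$ with $\phi(0)=0$ which takes a single value outside some compact set.

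LEMMA 2.1. *We have $\alpha>0$. There are constants $c_1>0$ and $0<\varepsilon_1\le1/2$, test functions $\phi_1,\dots,\phi_N$ which vanish near $0$, and bounded functions $\vartheta_1,\dots,\vartheta_N$ with $\mathbb E\vartheta_j(e_1)=0$, with the following property. If $e,t\in\mathbb R$, $|s-1|\le\varepsilon_1$, $|w|\le\varepsilon_1$ and $r=e/s-w$, then*

$$\rho(r-t)-\rho(r)\ge c_1\ell(t)-\psi(r)\chi(t)+\tfrac12(\psi'(e)-\alpha)\chi(t)^2+\sum_1^N\vartheta_j(e)\phi_j(t). \tag{2.2}$$

*The normalization of $\sigma$ is not needed here.*

PROOF. Integration by parts gives $\alpha=-2\int_0^\infty\psi\,df>0$. The even function $\mathbb E\rho(e_1-t)-\mathbb E\rho(e_1)$ has second derivative $\alpha$ at 0. For $t>0$ its derivative is

$$\int_0^\infty\psi(v)\big(f(t-v)-f(t+v)\big)\,dv>0.$$

The function is therefore at least $c\ell(t)$.

Choose $B$ with $\mathbb P(|e_1|\le B)>\mathbb E\rho(e_1)$. Take smooth functions $\omega$ and $\omega_1$ with values in $[0,1]$ as follows. The function $\omega(t)$ is 1 for $|t|\le B+t_0+1$ and 0 for $|t|\ge B+t_0+2$. The function $\omega_1(r)$ is 1 for $|r|\le B$ and 0 for $|r|\ge B+1$. Put

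$$D(r,t)=\omega(t)\rho(r-t)+(1-\omega(t))\omega_1(r)-\rho(r)+\psi(r)\chi(t).$$

If $\omega(t)<1$ and $\omega_1(r)>0$, then $\rho(r-t)=1$. Hence

$$\rho(r-t)-\rho(r)+\psi(r)\chi(t)\ge D(r,t).$$

As $\mathbb E\psi(e_1)=0$, there is a $c_1>0$ with $\mathbb ED(e_1,t)\ge4c_1\ell(t)$.

Let $B'=B+2t_0+2$. The Lipschitz function $D$ does not depend on $r$ for $|r|\ge B'$, nor on $t$ for $|t|\ge B'$. For $|t|\le1$ it equals $\int_0^t(t-v)\psi'(r-v)\,dv$. Thus

$$|D(r,t)-D(e,t)|\le C|r-e|\,\ell(t).$$

For $r=e/s-w$, either $|r-e|\le C\varepsilon_1$ or both $|r|$ and $|e|$ are at least $B'$. If $\varepsilon_1$ is small, it follows that $D(r,t)\ge D(e,t)-c_1\ell(t)$.

The function $D_1(e,t)=D(e,t)-\frac12\psi'(e)\chi(t)^2$ is $O(|t|^3)$ uniformly in $e$. Choose $\eta\le1/2$ with $|D_1|\le c_1t^2$ for $|t|\le2\eta$. Take a smooth partition of unity $\phi_0,\dots,\phi_N$ such that:

- $\phi_0=1$ on $[-\eta,\eta]$ and $\phi_0=0$ outside $[-2\eta,2\eta]$;
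- $\phi_N=0$ for $|t|\le B'$ and $\phi_N=1$ for $|t|\ge B'+1$;
- on the support of each remaining $\phi_j$, the function $D_1(e,\cdot)$ varies by at most $c_1\eta^2$, for every $e$.

With $v_j$ in the support of $\phi_j$ we obtain

$$\Big|D_1(e,t)-\sum_1^ND_1(e,v_j)\phi_j(t)\Big|\le c_1\ell(t).$$

Put $\vartheta_j(e)=D_1(e,v_j)-\mathbb ED_1(e_1,v_j)$. Then $D(e,t)-\mathbb ED(e_1,t)$ differs from the last two terms of (2.2) by at most $2c_1\ell(t)$, and (2.2) follows. □

**2.4. *The range of the scale.*** An *$m$-replacement* is a sample obtained by changing at most $m$ of the pairs $(x_i,y_i)$ in any way, with full knowledge of the data. Its estimators are denoted by $\hat s'$ and $\hat\beta'$. The matrix $X$ always refers to the original design.

LEMMA 2.2. *Fix $0\le\varepsilon_0<\min(\kappa,1-\kappa)$. There are constants $0<s_1<s_2$ such that, with probability at least $1-e^{Ck-cn}$, every $m$-replacement with $m\le\varepsilon_0n$ has $s_1\le\hat s'/\sigma\le s_2$.*PROOF. Choose $s_2$ with $\mathbb E\rho_0(e_1/s_2)<\kappa-\varepsilon_0$. The upper bound follows from Hoeffding's inequality at $b=0$.

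Choose $s_1$ and $\delta>0$ with $2s_1t_0f(0)+2\delta<1-\kappa-\varepsilon_0$. Let $N(b)$ count the indices with $|e_i-x_i^Tb|\le s_1t_0$, so that $\mathbb EN(b)\le2s_1t_0f(0)n$. An arrangement of $2n$ hyperplanes in $\mathbb R^k$ has at most $(Cn/k)^k$ faces. Symmetrization therefore gives

$$\mathbb E\sup_b\big(N(b)-\mathbb EN(b)\big)\le C\sqrt{nk\log(Cn/k)} .$$

This is at most $\delta n$ if $k/n$ is small, and otherwise the lemma is trivial. By the bounded differences inequality, the supremum is at most $2\delta n$ with probability at least $1-e^{-cn}$. The replaced sample then has $\min_bQ_0(b,s_1)>n\kappa$. □

## 3. Truncated fits.

**3.1. *Smoothing with a random subdesign.*** Call a random vector $\xi$ *sub-Gaussian* if $\mathbb Ee^{\langle\xi,v\rangle}\le e^{\|v\|^2/2}$ for all $v$. Its coordinates may be dependent. Put $\mathcal X_R=\{u\in\mathcal X:\|u\|\le R\}$.

LEMMA 3.1. *Fix a test function $\phi$ and $\delta>0$. There are positive constants $\gamma$, $c_0$ and $C$, depending only on $\phi$ and $\delta$, with the following property. Consider either of two cases.*

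(a) *The design is arbitrary, $K=Ck$, and $\Pi$ is the identity.*

(b) *The design satisfies (1.3), $\phi$ is linear near $0$, and $K=C$. The map $\Pi$ is the orthogonal projection onto $\mathcal X^\perp$ if $\phi'(0)\ne0$, and the identity otherwise.*

*Then for each $R>0$ there are nonrandom vectors $\bar\phi(u)$, $u\in\mathcal X_R$, such that*

$$\|\bar\phi(u)\|_\infty\le\|\phi\|_\infty,\qquad\|\bar\phi(u)-\phi(u)\|_1\le\delta L(u)+K, \tag{3.1}$$

*and, for every sub-Gaussian $\xi$,*

$$\mathbb E\exp\Big(\gamma\sup_{u\in\mathcal X_R}\big\{\langle\xi,\Pi\bar\phi(u)\rangle-\delta L(u)\big\}\Big)\le e^K. \tag{3.2}$$

PROOF. Constants $C_\phi$ depend on $\phi$ alone. The parameters $A\ge1$, $\gamma$, $p\le1/2$ and $c_0$ will be chosen at the end, in that order. For $S\subset\{1,\dots,n\}$ put

$$G_S=\sum_{i\in S}x_ix_i^T,\qquad\Sigma_S=(G_S+R^{-2}I)^{-1}.$$

*The two measures.* Define a law $\pi$ on pairs $(S,b^*)$ as follows. The set $S$ contains each index independently with probability $p$, and given $S$ the vector $b^*$ is $N(0,\Sigma_S)$.

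Now fix $u=Xb\in\mathcal X_R$. Write $L=L(u)$ and $J=\{i:|u_i|>A\}$. Then

$$|J|\le L,\qquad\sum_{i\notin J}u_i^2\le A^2L.$$

Let $\mathbb P_J$ be the law of $S$ conditioned on $S\cap J=\varnothing$. Let $\mathcal G$ be the event $\lambda_{\min}(G_{S\cup J})\ge p/2$. The set $S\cup J$ can be coupled so as to contain an unconditioned sample. In case (b), T3 and (1.3) therefore give

$$\mathbb P_J(\mathcal G^c)\le ke^{-p/8h}\le e^{-p/16h}\le16h/p\le1/2 .$$

Define $\pi_u$ by drawing $S$ from $\mathbb P_J$ in case (a) and from $\mathbb P_J(\cdot\mid\mathcal G)$ in case (b), and then drawing $b^*$ from $N(b,\Sigma_S)$. Write $\mathbb E_u$ for expectation under $\pi_u$, and set

$$\bar\phi(u)=\mathbb E_u\phi(Xb^*).$$

The chain rule for relative entropy gives

$$\operatorname{KL}(\pi_u,\pi)\le|J|\log\frac1{1-p}+\log2+\frac12\mathbb E_u\sum_{i\in S}u_i^2+\frac12\le3pA^2L+2. \tag{3.3}$$

*The size of the noise.* Given $S$, write $Xb^*=u+z^0+z^1$ with independent centred Gaussian vectors $z^0$ and $z^1$ in $\mathcal X$. In case (a) take $z^0=0$. In case (b) give them the covariances

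$$X\Sigma_{S\cup J}X^T\quad\text{and}\quad X(\Sigma_S-\Sigma_{S\cup J})X^T.$$

Let $\tau_i^0$ and $\tau_i^1$ be the variances of their coordinates. We claim that

$$T:=\mathbb E_u\sum_{i\notin J}\min(1,\tau_i^1)\le\begin{cases}2k/p&\text{in case (a)},\\ 216\,hL/p^2&\text{in case (b)}.\end{cases} \tag{3.4}$$

If $d_i(S)$ does not depend on whether $i\in S$, then

$$p\,\mathbb E_J\sum_{i\notin J}d_i=\mathbb E_J\sum_{i\in S}d_i. \tag{3.5}$$

In case (a) take $d_i=x_i^T\Sigma_{S\cup\{i\}}x_i$. This equals $\tau_i^1$ if $i\in S$, and $\tau_i^1/(1+\tau_i^1)$ otherwise. Thus $\min(1,\tau_i^1)\le2d_i$. Since $\sum_{i\in S}d_i=\operatorname{tr}(G_S\Sigma_S)\le k$, the claim follows.

In case (b) take

$$d_i=x_i^T\big(\Sigma_{S\cup\{i\}}-\Sigma_{S\cup J\cup\{i\}}\big)x_i\ge0 .$$

The trace of $G_S\Sigma_S$ increases with $S$, so

$$\sum_{i\in S}d_i=\operatorname{tr}(G_S\Sigma_S)-\operatorname{tr}(G_{S\cup J}\Sigma_{S\cup J})+\sum_{j\in J}\tau_j^0\le\sum_{j\in J}\tau_j^0 .$$

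For $j\in J$ we always have $\tau_j^0\le1$. On $\mathcal G$ we have $\tau_i^0\le2h_i/p\le1$ for all $i$. The right side of (3.5) is therefore at most $18hL/p$.

If $i\in S$, then $d_i=\tau_i^1$. If $i\notin S\cup J$, then on $\mathcal G$

$$d_i=\frac{\tau_i^1}{(1+\tau_i^0)(1+\tau_i^0+\tau_i^1)}\ge\frac{\min(1,\tau_i^1)}6 .$$

Conditioning on $\mathcal G$ costs at most a factor 2, and (3.4) is proved.

In case (b) let $\phi$ be linear on $[-\eta,\eta]$, where $\eta\le1$. For small $c_0$,

$$W:=\mathbb E_u\sum_i(z_i^0)^2\,1\{|z_i^0|>\eta/2\}\le\frac{C_\phi k}p\,e^{-\eta^2p/32h}\le1. \tag{3.6}$$

In case (a) put $W=0$.

*The smoothing error.* A normal density with mean $u_i$ is at most $1/|t-u_i|$ at $t$, whatever its variance. Since $\phi$ is constant outside a compact set, each $i\in J$ contributes at most $C_\phi/A$ to $\|\bar\phi(u)-\phi(u)\|_1$ when $A$ is large.

For $i\notin J$, adding $z_i^1$ changes the expectation of $\phi$ by at most $C_\phi\min(1,\tau_i^1)$. It remains to consider the effect of $z_i^0$ in case (b). There are at most $4L/\eta^2$ indices with $|u_i|>\eta/2$, and each contributes at most $C_\phi h/p$. For the other indices,

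$$|\phi(u_i+z)-\phi(u_i)-\phi'(0)z|\le C_\phi z^2\,1\{|z|>\eta/2\}.$$

Altogether,

$$\|\bar\phi(u)-\phi(u)\|_1\le C_\phi\big(L/A+T+W+hL/p\big), \tag{3.7}$$

where the last term is absent in case (a).

*The variance.* The vector

$$\phi(Xb^*)-\phi'(0)z^0=\big[\phi(u+z^0+z^1)-\phi(z^0)\big]+\big[\phi(z^0)-\phi'(0)z^0\big]$$

has the same image under $\Pi$ as $\phi(Xb^*)$. The $i$th coordinate of the first bracket has modulus at most $C_\phi\min(1,|u_i|+|z_i^1|)$. The second bracket is controlled by (3.6). Hence

$$\mathbb E_u\|\Pi\phi(Xb^*)\|^2\le C_\phi(L+T+W). \tag{3.8}$$

*Conclusion.* The random variable

$$Y=\int\exp\Big(\gamma\langle\xi,\Pi\phi(Xb^*)\rangle-\frac{\gamma^2}2\|\Pi\phi(Xb^*)\|^2\Big)\,d\pi$$

does not depend on $u$, and $\mathbb EY\le1$. By T2, (3.3) and (3.8), every $u\in\mathcal X_R$ satisfies

$$\gamma\langle\xi,\Pi\bar\phi(u)\rangle\le\log Y+C_\phi\gamma^2(L+T+W)+3pA^2L+2. \tag{3.9}$$

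Choose $A$ with $C_\phi/A\le\delta/3$, then $\gamma$ with $C_\phi\gamma\le\delta/3$, and then $p$ with $3pA^2\le\gamma\delta/3$. In case (b), finally, take $c_0$ so small that the terms proportional to $hL$ are at most $\delta L/3$ in (3.7) and $\gamma\delta L/3$ in (3.9). This gives (3.1) and (3.2). □

**3.2. *Linear sums.*** Call $\xi$ *regular* if, for a fixed constant $K_0$, the vector $\xi/K_0$ is sub-Gaussian and has coordinates in $[-1,1]$. Vectors with independent, centred and bounded coordinates are regular. By T1, so are odd Lipschitz vectors with bounded coordinates.

LEMMA 3.2. *Fix a test function $\phi$ and $\delta>0$, and let $\xi$ be regular.*

(a) *For every design,*

$$\mathbb E\sup_{u\in\mathcal X}\big\{|\langle\xi,\phi(u)\rangle|-\delta L(u)\big\}\le Ck .$$

(b) *Let $\phi$ be linear near $0$. With high probability the following holds: if $\phi'(0)X^T\xi=0$, then $|\langle\xi,\phi(u)\rangle|\le\delta L(u)$ for all $u\in\mathcal X$.*

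PROOF. We may take $K_0=1$. By monotone convergence it suffices to treat $\mathcal X_R$ with constants independent of $R$.

Apply Lemma 3.1 with $\delta/4$ to $\xi$ and to $-\xi$, and let $\Xi$ be the larger of the two suprema in (3.2). Then $\mathbb Ee^{\gamma\Xi}\le2e^K$. Whenever $\Pi\xi=\xi$, (3.1) gives

$$|\langle\xi,\phi(u)\rangle|\le\delta L(u)/2+K+\Xi .$$

Part (a) follows from Jensen's inequality.

For (b), let $\phi$ be linear on $[-\eta,\eta]$, where $\eta\le1$, and suppose that $\phi'(0)X^T\xi=0$. If $\|u\|_\infty\le\eta$, then $\langle\xi,\phi(u)\rangle=0$. Otherwise $L(u)\ge\eta^2/h$ by (2.1). It remains to note that

$$\mathbb P\big(K+\Xi>\delta\eta^2/2h\big)\le Ce^{-c/h}.\qquad\square$$

**3.3. *Quadratic sums.*** The function $\chi^2$ is not linear near 0 and needs a further argument.

LEMMA 3.3. *Fix $\delta>0$. With high probability,*

$$\Big|\sum_i\zeta_i\chi(u_i)^2\Big|\le\delta L(u)\qquad\text{for all }u\in\mathcal X.$$

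PROOF. Let $\delta\le1$. It suffices to prove the bound $C\delta L(u)$ on $\mathcal X_R$, with this $C$ independent of $\delta$ and all constants independent of $R$.

By T3, $\|X^TZX\|\le\delta$ with high probability. This settles the vectors with $\|u\|_\infty\le1$. By (2.1), each remaining vector has $\lambda/2\le L(u)\le\lambda$ for one of the values $\lambda=2^j/h$, $j\ge1$.

Fix such a $\lambda$ and put $\mathcal U=\{u\in\mathcal X_R:L(u)\le\lambda\}$. Apply Lemma 3.1(b) to $\chi$, with a small $\delta'$ and a standard Gaussian $\xi$. As $\lambda\ge1/h$, a sufficiently small $c_0$ gives

$$\mathbb E\sup_{u\in\mathcal U}\langle\xi,\Pi\bar\chi(u)\rangle\le2\delta'\lambda,\qquad\sup_{u\in\mathcal U}\|\bar\chi(u)-\chi(u)\|^2\le8\delta'\lambda\le\delta^2\lambda .$$

Take a maximal set $\mathcal U_0\subset\mathcal U$ whose images under $\Pi\bar\chi$ are at mutual distance at least $\delta\sqrt\lambda$. Sudakov's inequality gives

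$$\log|\mathcal U_0|\le C(\delta'/\delta)^2\lambda .$$

On $\mathcal U$ we have $\|\chi(u)\|\le2\sqrt\lambda$. Every $u\in\mathcal U$ therefore has a representation

$$\chi(u)=v+Xb+v',\qquad v\in\chi(\mathcal U_0),\quad\|b\|\le4\sqrt\lambda,\quad\|v'\|\le3\delta\sqrt\lambda. \tag{3.10}$$

Fix $v\in\chi(\mathcal U_0)$. Since $\sum v_i^4\le16\lambda$, Hoeffding's inequality gives

$$\mathbb P\big(|v^TZv|>\delta\lambda\big)\le2e^{-c\delta^2\lambda}.$$

The variable $\|X^TZv\|$ has second moment at most $C\sum h_iv_i^2\le Ch\lambda$. It is Lipschitz with constant $C\|v\|_\infty\le C$, because $\psi'(e_i)=\psi'(\bar e_i)$. For small $c_0$, T1 gives

$$\mathbb P\big(\|X^TZv\|>\delta\sqrt\lambda\big)\le e^{-c\delta^2\lambda}.$$

Here $c$ does not depend on $\delta'$. Choose $\delta'$ so small that $\log|\mathcal U_0|\le c\delta^2\lambda/2$. The sum of these probabilities over all $v$ and $\lambda$ is then at most $Ce^{-c/h}$. Outside the exceptional events, (3.10) yields

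$$|\chi(u)^TZ\chi(u)|\le|v^TZv|+2\|b\|\,\|X^TZv\|+\|X^TZX\|\,\|b\|^2+C\delta\lambda\le C\delta\lambda.\qquad\square$$

## 4. Arbitrary designs.

The following theorem places no restriction on the leverages or the dimension.

THEOREM 4.1. *Assume R1–R3, F1 and F2, and fix $0\le\varepsilon_0<\min(\kappa,1-\kappa)$. For every design, every $m\le\varepsilon_0n$ and every measurable rule for choosing an $m$-replacement,*

$$\mathbb E\sum_1^n\min\left\{1,\ \frac{\big(x_i^T(\hat\beta'-\beta)\big)^2}{\sigma^2}\right\}\le C(k+m).$$

PROOF. The exceptional event of Lemma 2.2 contributes at most $n\min(1,e^{Ck-cn})\le Ck$.

For each $s_0\in[s_1,s_2]$, Lemma 2.1 applies to the errors $e_i/s_0$ and covers all scales in a neighbourhood of $s_0$. Finitely many of these neighbourhoods cover $[s_1,s_2]$. It suffices to treat one of them, and after rescaling we may assume $|\hat s'-1|\le\varepsilon_1$.

Put $s=\hat s'$ and $u=X\hat\beta'/s$. Comparing $\hat\beta'$ with 0 gives

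$$\sum_i\big\{\rho(e_i/s-u_i)-\rho(e_i/s)\big\}\le2m .$$

By (2.2),

$$c_1L(u)\le2m+|\langle\psi(e/s),\chi(u)\rangle|+|\langle\zeta,\chi^2(u)\rangle|+\sum_1^N|\langle\vartheta_j(e),\phi_j(u)\rangle| .$$

To remove the dependence on the random $s$, let $\xi_i(t)=e_i\psi'(e_i/t)/t^2$. Then

$$|\langle\psi(e/s),\chi(u)\rangle|\le|\langle\psi(e),\chi(u)\rangle|+\int_{1/2}^{3/2}|\langle\xi(t),\chi(u)\rangle|\,dt .$$

The vectors $\psi(e)$, $\xi(t)$, $\zeta$ and $\vartheta_j(e)$ have independent, centred and uniformly bounded coordinates. By Lemma 3.2(a), each of the $N+3$ random terms is at most $c_1L(u)/(2N+6)$ plus a nonnegative variable with mean at most $Ck$. Finally, $L(X\hat\beta')\le CL(u)$. □

## 5. Designs with small leverages.

**5.1. *The scale.*** We first construct a Lipschitz candidate for $(\hat\beta,\hat s)$, and then show that it coincides with the estimator. Assume (1.3).

Fix a small $\varepsilon>0$, depending only on $f$, $\rho_0$ and $\rho$, which is at most the $\varepsilon_1$ of Lemma 2.1 for both losses. Constants which multiply $\varepsilon$ below do not depend on it.

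If $|s-1|\le\varepsilon$ and $|w|\le\varepsilon$, then $\bar e_i/s-w$ is within $C\varepsilon$ of $\bar e_i$. Moreover, the numbers $e_i/s-w$ and $\bar e_i/s-w$ either coincide or both lie outside $(-t_0,t_0)$. They can therefore be interchanged in the losses and their derivatives.

Let $\mathcal E$ be the event that $\|X^TZX\|\le\alpha/4$ and that the corresponding inequality holds for $\rho_0$. It is symmetric under $g\mapsto-g$, and it has high probability by T3. For small $\varepsilon$ we have on $\mathcal E$

$$\sum_i\big(\psi'(e_i)-C\varepsilon\big)u_i^2\ge\frac\alpha2\|u\|^2,\qquad u\in\mathcal X, \tag{5.1}$$

and likewise for $\rho_0$. For $|s-1|\le\varepsilon$ put

$$\Psi(s)=\min\Big\{\frac1n\sum_i\rho_0(\bar e_i/s-u_i):\ u\in\mathcal X,\ \|u\|_\infty\le\varepsilon\Big\}.$$

Let $\mu=\mathbb Ee_1\psi_0(e_1)$, which is positive.

LEMMA 5.1. *There is an even random variable $\tilde s$ with values in $[1-\varepsilon,1+\varepsilon]$, with Lipschitz constant $Cn^{-1/2}$, and with $\mathbb E(\tilde s-1)^4\le Ch^2$. With high probability,*

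$$\Psi(\tilde s)=\kappa\quad\text{and}\quad\sum_ie_i\psi_0(e_i)\ge n\mu/2. \tag{5.2}$$

PROOF. Put

$$\Gamma=\Big|\frac1n\sum_i\rho_0(e_i)-\kappa\Big|+\frac{\|X^T\psi_0(e)\|^2}{\alpha_0n}.$$

Let $\mathcal F$ be the part of $\mathcal E$ where $\Gamma\le\mu\varepsilon/4$ and the inequality in (5.2) holds. The variable $\|X^T\psi_0(e)\|$ is Lipschitz with constant $C$. It is bounded by $C\sqrt n$, and its second moment is at most $Ck\le Chn$. Hoeffding's inequality and T1 show that the symmetric event $\mathcal F$ has high probability. Also $\mathbb E\Gamma^2\le Ch$.

On $\mathcal F$, Taylor's formula and (5.1) give, for every admissible $u$,

$$\sum_i\rho_0(\bar e_i-u_i)\ge\sum_i\rho_0(e_i)-\langle\psi_0(e),u\rangle+\frac{\alpha_0}4\|u\|^2 .$$

As $u=0$ is admissible, it follows that $|\Psi(1)-\kappa|\le\Gamma$.

Each function in the minimum defining $\Psi$ has derivative in $s$ at most $-\mu/2+C\varepsilon\le-\mu/4$. The equation $\Psi(s)=\kappa$ therefore has a unique root $\tilde s$, and

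$$|\tilde s-1|\le4\Gamma/\mu\le\varepsilon .$$

For each $s$, the variable $\Psi(s)$ is even and has Lipschitz constant $Cn^{-1/2}$. The same is then true of $\tilde s$ on $\mathcal F$.

Extend $\tilde s$ by T4 and clip it to $[1-\varepsilon,1+\varepsilon]$. We obtain

$$\mathbb E(\tilde s-1)^2\le C\,\mathbb E\Gamma^2+\mathbb P(\mathcal F^c)\le Ch .$$

The bound for the fourth moment follows from T1 and $1/n\le h$. □

**5.2. *The minimizer.*** The next lemma holds for $\rho_0$ as well as for $\rho$.

LEMMA 5.2. *There is an odd random vector $\tilde b\in\mathbb R^k$ with Lipschitz constant $C$ such that the following hold with high probability. With $w=X\tilde b$ and $r=e/\tilde s-w$,*

$$\|w\|_\infty\le\varepsilon,\qquad X^T\psi(r)=0, \tag{5.3}$$

*and*

$$\sum_i\big\{\rho(r_i-u_i)-\rho(r_i)\big\}\ge\frac{c_1}2L(u)\qquad\text{for all }u\in\mathcal X. \tag{5.4}$$

PROOF. The vector $z=\bar e/\tilde s$ is odd. It has Lipschitz constant $C$, because $\|\bar e\|\le C\sqrt n$ and $\tilde s$ has constant $Cn^{-1/2}$. Let $[t]$ be $t$ clipped to $[-\varepsilon,\varepsilon]$, and put

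$$\psi_*(z_i,t)=\psi(z_i-[t])-\|\psi'\|_\infty\,(t-[t]).$$

This function is Lipschitz in $z_i$, uniformly in $t$. For almost all $t$,

$$-\partial_t\psi_*(z_i,t)\ge\psi'(e_i)-C\varepsilon .$$

On $\mathcal E$, (5.1) shows that $b\mapsto-X^T\psi_*(z,Xb)$ is the gradient of a strongly convex function with modulus $\alpha/2$. It has a unique zero $\tilde b$, which is odd. For two points of $\mathcal E$, with values $(z,\tilde b)$ and $(z',\tilde b')$,

$$\frac\alpha2\|\tilde b-\tilde b'\|\le\big\|X^T\{\psi_*(z,X\tilde b')-\psi_*(z',X\tilde b')\}\big\|\le C\|z-z'\| .$$

Extend $\tilde b$ by T4.

The coordinate $w_i$ is odd, hence centred, and has Lipschitz constant $C\sqrt{h_i}$. By T1,

$$\mathbb P(\|w\|_\infty>\varepsilon)\le\sum_i2e^{-c/h_i}\le Ce^{-c/2h}\sum_ih_i=Cke^{-c/2h}.$$

On $\mathcal E\cap\{\|w\|_\infty\le\varepsilon\}$ the clipping in $\psi_*$ is inactive, which gives (5.3).

Now sum (2.2) over the observations, with $t=u_i$. Lemma 3.3 controls the quadratic term, and Lemma 3.2(b) controls the terms containing $\phi_j$. When (5.3) holds, the vector $\psi(r)$ equals $\psi(z-w)$ and is orthogonal to $\mathcal X$. The vector $\psi(z-w)$ is defined for all $g$, is odd and Lipschitz, and has bounded coordinates. It is therefore regular, and Lemma 3.2(b) also controls $\langle\psi(r),\chi(u)\rangle$. Taking $\delta=c_1/(2N+4)$ in all these bounds gives (5.4). □

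**5.3. *Uniqueness and normal approximation.*** We can now prove the main result.

THEOREM 5.1. *Assume R1–R3, F1 and F2. There are constants $c$ and $C$, depending only on $f$, $\rho_0$ and $\rho$, with the following property. For every $n$, every $k$ and every design of rank $k$ there is an event $\Omega$ with $\mathbb P(\Omega)\ge1-Cke^{-c/h}$ such that:*

(i) *On $\Omega$ we have $\hat s>0$, the minimizer $\hat\beta$ is unique, and*

$$Q(b,\hat s)-Q(\hat\beta,\hat s)\ge cL\big(X(b-\hat\beta)/\sigma\big)\qquad\text{for all }b\in\mathbb R^k .$$

(ii) *For every $a\ne0$,*

$$a^T(\hat\beta-\beta)=\frac\sigma\alpha\,a^T(X^TX)^{-1}\sum_1^nx_i\psi(e_i)+\sigma|a|_XU_a,\qquad\mathbb E\big(U_a^2\,1_\Omega\big)\le Ch .$$

(iii) *The normal approximation (1.2) holds.*

PROOF. If (1.3) fails we may take $\Omega=\varnothing$. Otherwise let $\Omega$ be the event that (5.2) holds and that (5.3) and (5.4) hold for both losses.

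(i) Let $\tilde b_0$ and $r^0$ be given by Lemma 5.2 for $\rho_0$, and put $\hat\beta_0=\tilde s\tilde b_0$. By (5.4), $\hat\beta_0$ is the unique minimizer of $Q_0(\cdot,\tilde s)$. By (5.3), the minimum equals $n\Psi(\tilde s)=n\kappa$. Thus $\hat s\le\tilde s$.

Suppose that $Q_0(b,s)\le n\kappa$ for some $s<\tilde s$. Then $Q_0(b,\tilde s)\le n\kappa$, so $b=\hat\beta_0$. But (5.2) gives

$$\sum_ir_i^0\psi_0(r_i^0)\ge n(\mu/2-C\varepsilon)\ge n\mu/4, \tag{5.5}$$

so that $Q_0(\hat\beta_0,s)>n\kappa$, a contradiction. Hence $\hat s=\tilde s$. Now (5.4) for $\rho$ gives $\hat\beta=\tilde s\tilde b$ and the inequality in (i).

(ii) Let $\|a\|=1$ and $v=Xa$, so that $\|v\|=1$ and $\|v\|_\infty\le\sqrt h$. Put $\bar r=\bar e/\tilde s-w$ and

$$Y=\sum_iv_i\big\{\psi(\bar r_i)-\psi(\bar e_i)+\alpha w_i\big\}.$$

By (5.3), on $\Omega$ we have $\alpha a^T\tilde b=\sum v_i\psi(e_i)+Y$. Therefore

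$$U_a=Y/\alpha+(\tilde s-1)a^T\tilde b\qquad\text{on }\Omega .$$

The last term has second moment at most $Ch$, by Lemma 5.1, T1 and the Cauchy–Schwarz inequality.

The variable $Y$ is an odd Lipschitz function of $g$. Its mean is 0, so $\mathbb EY^2\le\mathbb E\|\nabla Y\|^2$ by T1. Almost everywhere,

$$\begin{aligned}\nabla Y={}&\sum_iv_i\{\psi'(\bar r_i)-\psi'(\bar e_i)\}\nabla\bar r_i+(1/\tilde s-1)\sum_iv_i\psi'(\bar e_i)\nabla\bar e_i\\&+\Big(\sum_iv_ie_i\psi'(e_i)\Big)\nabla(1/\tilde s)-\sum_iv_i\zeta_i\nabla w_i .\end{aligned}$$

The Jacobians of $\bar r$, $\bar e$ and $\tilde b$ have operator norms at most $C$, and $w=X\tilde b$. Hence

$$\|\nabla Y\|^2\le C\Big\{\sum_iv_i^2w_i^2+(\tilde s-1)^2+\frac1n\Big(\sum_iv_ie_i\psi'(e_i)\Big)^2+\Big\|\sum_iv_i\zeta_ix_i\Big\|^2\Big\}.$$

We have $\mathbb Ew_i^2\le Ch_i$ and $\mathbb E(\tilde s-1)^2\le Ch$. The last two sums have independent centred terms, so the last two contributions have means at most $C/n$ and $C\sum v_i^2h_i$. It follows that $\mathbb EY^2\le Ch$.

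(iii) The sum $\sum v_i\psi(e_i)/\alpha$ has variance $V$, and $\sum|v_i|^3\le\sqrt h$. Apply the Berry–Esseen theorem to it. By (ii),

$$\mathbb P\big(|U_a|>h^{1/3}\big)\le Ch^{1/3}+\mathbb P(\Omega^c),$$

which gives (1.2). □

The usual standard errors are valid under the same condition. The proof gives $\mathbb E\|\bar r-\bar e\|^2\le Chn$. Thus, when the right side of (1.2) tends to 0, the scale $\hat s$ and the empirical means of $\psi^2$ and $\psi'$ at the standardized residuals are consistent.

**5.4. *Stability.*** The growth inequality in Theorem 5.1(i) gives a finite sample analogue of the Hölder condition in Theorem 4.7 of Davies (1993). Its constants do not depend on the design or the dimension.

THEOREM 5.2. *On the event $\Omega$ of Theorem 5.1, every $m$-replacement with $m\le cn$ satisfies*

$$|\hat s'-\hat s|\le C\sigma m/n,\qquad L\big(X(\hat\beta'-\hat\beta)/\sigma\big)\le Cm .$$

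*If $m\le c/h$, then $|a^T(\hat\beta'-\hat\beta)|\le C\sqrt m\,\sigma|a|_X$ for all $a$.*

PROOF. The criteria $Q_0$ and $Q$ refer to the original sample. Replacement changes each of them by at most $m$.

The function $t\psi_0(t)$ is Lipschitz and has compact support. By (5.5) and the Cauchy–Schwarz inequality there is a fixed $\delta>0$ such that

$$-\partial_sQ_0(b,s)\ge cn\qquad\text{if }|s-\hat s|\le\delta\text{ and }L(X(b-\hat\beta_0))\le\delta n. \tag{5.6}$$

Taking $b=\hat\beta_0$ gives $\hat s'\le\hat s+Cm/n$.

Conversely, suppose that $s\le\hat s$ and $Q_0(b,s)\le n\kappa+m$. Then

$$n\kappa\le Q_0(b,\hat s)\le n\kappa+m .$$

Theorem 5.1(i) for $\rho_0$ gives $L(X(b-\hat\beta_0))\le Cm\le\delta n$. By (5.6), $cn\min(\delta,\hat s-s)\le m$. This proves the bound for the scale.

Since $t\psi(t)$ is bounded, the criterion minimized by $\hat\beta'$ differs from $Q(\cdot,\hat s)$ by at most $Cm$ everywhere. Theorem 5.1(i) gives the second bound. If $Cm<1/h$, then (2.1) shows that the truncation in $L$ is inactive, and the last assertion follows. □

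## 6. Efficiency.

**6.1. *Unfavourable designs.*** The term $ke^{-c/h}$ in (1.2) reflects a real failure. A group of about $1/h$ good leverage points can be outvoted by chance, and a design can contain $k$ such groups. We say that a design is in general position if any $k$ of its rows are linearly independent.

THEOREM 6.1. *Assume R1–R3, F1 and F2. Let $k$, $M$ and $n\ge3kM$ be positive integers, and let $K$ be arbitrarily large. There are a design in general position with $h\le1/M$ and a vector $a\ne0$ such that*

$$\mathbb P\big(|a^T(\hat\beta-\beta)|\le K\sigma|a|_X\big)\le\exp(-ke^{-CM})+e^{Ck-cn}. \tag{6.1}$$

*The constants depend only on $f$, $\rho_0$ and $\rho$.*

PROOF. Let $\mathbf e_1,\dots,\mathbf e_k$ be the coordinate vectors and let $\Lambda\ge1$. For each $j$ take $M$ long rows $\Lambda\mathbf e_j$ and $2M$ short rows $\mathbf e_j$. Any remaining rows are zero. Then $X^TX=M(\Lambda^2+2)I$. Thus $h<1/M$, and $|a|_X<1/\Lambda$ for all unit vectors $a$.

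Take $s_1$ and $s_2$ from Lemma 2.2 with $\varepsilon_0=0$. Put $B=1+s_2t_0$, and choose $\delta>0$ with $\rho(\delta/s_1)\le1/4$. Let $\mathcal A_j$ be the event that the errors of all short rows in group $j$ lie in $[B,B+\delta]$. These events are independent, and each has probability at least $e^{-CM}$. The probability that none occurs is at most $\exp(-ke^{-CM})$.

Suppose that $\mathcal A_j$ occurs, that $s_1\le s\le s_2$ and that $\|b\|\le1$. The short rows of group $j$ contribute $2M$ to $Q(b,s)$. After $b_j$ is changed to $B$, they contribute at most $M/2$, and the long rows contribute at most $M$. The other groups are unaffected. Hence the change lowers $Q$ by at least $M/2$.

Now perturb the rows into general position. If the perturbation is small enough, the bounds for $h$ and $|a|_X$ remain true. Moreover, $Q(b,s)$ changes by less than $M/4$, uniformly in the errors, in $s\ge s_1$ and in $\|b\|\le B+1$. For the perturbed design, Lemma 2.2 therefore gives

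$$\mathbb P\big(\|\hat\beta\|\le1\big)\le\exp(-ke^{-CM})+e^{Ck-cn}.$$

Finally, draw $a$ uniformly from the unit sphere, independently of the data. On $\{\|\hat\beta\|>1\}$, the conditional probability of $|a^T\hat\beta|\le K/\Lambda$ is at most $\mathbb P(|a_1|\le K/\Lambda)$. This is less than $e^{-cn}$ if $\Lambda$ was chosen large enough. By Fubini's theorem some fixed $a$ satisfies (6.1), after $C$ is increased. □

For $n=3kM$, no leverage in this design exceeds three times the average. The order $n/\log n$ mentioned in subsection 1.3 is thus the limit even for such designs.

**6.2. *The threshold.*** Let the errors be normal, and fix a coverage level $q\in(0,1)$. Let $\Lambda(a)$ be the smallest number with

$$\mathbb P\big(|a^T(\hat\beta-\beta)|\le\Lambda(a)\big)\ge q,$$

and let $\Lambda_{\rm LS}(a)$ be the corresponding number for least squares. Following Davies (1993), the efficiency at the design $X$ is

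$$\operatorname{eff}(X,q)=\inf_{a\ne0}\frac{\Lambda_{\rm LS}(a)^2}{\Lambda(a)^2}.$$

Its nominal value is $\operatorname{Var}(e_1)/V$. Let $\operatorname{eff}_*(k,\bar h,q)$ be the infimum of $\operatorname{eff}(X,q)$ over all $n$ and all designs of rank $k$ with $h\le\bar h$.

THEOREM 6.2. *Assume R1–R3 and normal errors. There are constants $0<c_*\le C_*<\infty$, depending only on $\rho_0$, $\rho$ and $\kappa$, such that the following hold for every $q\in(0,1)$ and every sequence of pairs $(k,\bar h)$ with $\bar h\to0$.*

(i) *If $\bar h\log k\le c_*$, then $\operatorname{eff}_*(k,\bar h,q)\to\operatorname{Var}(e_1)/V$.*

(ii) *If $\bar h\log k\ge C_*$, then eventually $\operatorname{eff}_*(k,\bar h,q)=0$.*

*Both statements remain true if only designs in general position are admitted.*

PROOF. (i) Let $c_*$ be half the constant $c$ in (1.2). The right side of (1.2) is then at most $C(\bar h^{1/3}+e^{-c_*/\bar h})$, which tends to 0. Hence

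$$\frac{\Lambda(a)}{\sigma|a|_X}\to\sqrt V\,\Phi^{-1}\Big(\frac{1+q}2\Big)$$

uniformly in $a$ and $X$. For least squares the same formula holds exactly, with $\operatorname{Var}(e_1)$ in place of $V$.

(ii) Let $C_*=3C$, with $C$ from (6.1). Take $M=\lceil1/\bar h\rceil$ and $n=3kM$. Then $ke^{-CM}\to\infty$ and $Ck-cn\to-\infty$. The right side of (6.1) is eventually less than $q$, whatever the value of $K$. The design of Theorem 6.1 then has efficiency at most a constant times $K^{-2}$, and $K$ is arbitrary. □

The requirement $\bar h\to0$ is also needed. For fixed $k$ and $\bar h$, the right side of (6.1) is less than 1 when $n$ is large. The worst efficiency is then 0 at all coverage levels sufficiently close to 1. This is the situation which Morgenthaler and Stefanski described.
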